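# Undecidable Temporal Properties of Conditional Independence across Time Slices in Dynamic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Bayesian networks (DBNs) describe how a collection of random variables evolves over time. Aghamov et al. introduced the model checking of conditional-independence (CI) propositions in DBNs against linear temporal logic (LTL) and Büchi automata. They showed that the stochastic problem is Skolem-hard, and they proposed propositions that compare time slices a bounded distance apart. We drop this bound and allow the propositions "the current value of $Y$ is independent of $X$ at some later time" and "at some earlier time". For each of the two, we construct a fixed DBN for which LTL model checking over that single proposition is undecidable. The DBN has seven binary variables and rational conditional probabilities in $[0.49,0.51]$. The proof rests on an explicit integer linear recurrence sequence whose value set, together with the order of $\mathbb N$, has an undecidable first-order theory. We also determine which graphical structures permit such examples. For binary variables, with both kinds of propositions allowed, a minor-closed class of moral graphs admits a fixed DBN with an undecidable model-checking problem if and only if it contains all ladders.

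## 1 Introduction

A Bayesian network (BN) specifies a joint distribution by a directed acyclic graph and a conditional probability distribution (CPD) for each node given its parents (Pearl 1988). A dynamic Bayesian network (DBN) repeats one such specification over infinitely many time slices (Murphy 2002; Koller and Friedman 2009). Many requirements on these models concern conditional independence (CI). For instance, an output should not reveal a secret, or a summary should not lose an input.

Aghamov et al. (2025a) turned such requirements into a verification problem. A DBN determines a *trace*, which records the CI propositions that hold at each time. The trace is checked against a formula of linear temporal logic (LTL) or a non-deterministic Büchi automaton (NBA). For *structural* CI, that is, d-separation, they place the problem in PSPACE. For *stochastic* CI, which depends on the CPDs, they give a reduction from the Skolem problem for linear recurrence sequences (LRS).

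Their propositions speak about one time slice. In their conclusion they suggest adding time shifts, so that $X^{+2}$ denotes the value of $X$ two steps from now. They observe that their structural algorithm extends to shifts with a given unary bound. Some natural requirements, however, involve no bound at all.

**Example 1.1.** A device reads an input $I^t$ at each time $t$ and maintains a digest $D^t$. Write $(I^{-*}\perp D)$ for the proposition that holds at time $t$ if $I^s$ and $D^t$ are independent for some $s\le t$. The formula $\Box\neg(I^{-*}\perp D)$ says that the digest always carries information about each input read so far. The formula $\Box\Diamond\neg(I^{-*}\perp D)$ says that it does so infinitely often.

We call $-*$ and its future counterpart $+*$ *wildcard shifts*. In this paper, we ask whether stochastic model checking extends to them. Skolem-hardness does not answer this question: two recent preprints announce that the Skolem problem is decidable (arXiv:2612.20482; arXiv:2612.33319). That would make stochastic model checking decidable for all fixed shifts (Prop. 3.1). We show that a single wildcard makes it undecidable. Our main results do not depend on those preprints.

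### 1.1 Contributions

1. In Sec. 3, we define wildcard shifts. We observe that structural model checking remains decidable with them, and that fixed shifts in stochastic propositions lead only to zero sets of LRS.

2. In Sec. 4, we construct, for either direction of the wildcard, a fixed seven-variable DBN whose stochastic LTL and NBA model-checking problems over a single proposition are undecidable. The main step is an explicit integer LRS $w$ for which the first-order theory of $(\mathbb N,<,\{w_n:n\ge0\}\cap\mathbb N)$ is undecidable.

3. In Sec. 5, we find the graphical threshold for binary DBNs. With five past wildcard propositions, undecidability occurs even when the moral graphs are minors of ladders, and hence have treewidth at most two. If some ladder is excluded as a minor, every trace is ultimately periodic.

### 1.2 Related Work

LRS have been embedded into Markov chains by Akshay et al. (2015), Vahanwala (2024) and Aghamov et al. (2025b). Our Lem. 4.5 is a two-time version of these embeddings.

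Decidability results for monadic second-order (MSO) logic over $(\mathbb N,<)$ with value sets of LRS are due to Berthé et al. (2024), for certain tuples of LRS with one dominant root each, and to Nieuwveld and Ouaknine (2025), for one simple non-degenerate LRS with two dominant roots. The latter work shows that the unusually small terms of such an LRS form rich patterns. That idea underlies our Lem. 4.2, which we prove from scratch because we need to control positions relative to a geometric scale. Karimov, Nieuwveld and Ouaknine (2026) use related patterns to prove undecidability of first-order theories that have addition, or that have the sequence as a function. A trace offers only the order and unary predicates. We know of no earlier undecidability result for LRS value sets in this weaker signature.

Copying a configuration across a fixed delay is a classical technique for real-time logics (Alur and Henzinger 1993). Henzinger and Raskin (2000) made it tolerate perturbations. We use it on a logarithmic time scale. Grid minors were used to study the hardness of static inference by Chandrasekaran, Srebro and Harsha (2008).

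## 2 Preliminaries

**Conditional independence.** All random variables are binary, with values $\pm1$. The statement $(\mathbf X\perp\mathbf Y\mid\mathbf Z)$ holds if and only if its *defect*

$$\sum_{\mathbf x,\mathbf y,\mathbf z}\big(\Pr[\mathbf x,\mathbf y,\mathbf z]\Pr[\mathbf z]-\Pr[\mathbf x,\mathbf z]\Pr[\mathbf y,\mathbf z]\big)^2$$

is zero. Two binary variables are independent if and only if their covariance is zero.

**Dynamic Bayesian networks.** A DBN over a finite set $\mathbf V$ has a slice $\mathbf V^t$ for each $t\in\mathbb N$. Slice $0$ is a BN. For $t\ge1$, each node of $\mathbf V^t$ has its parents in $\mathbf V^{t-1}\cup\mathbf V^t$. These edges are acyclic, and neither they nor the CPDs depend on $t$. The graphs without the CPDs form the *template*. It is *restricted* if every edge of slice $0$ is also present inside the later slices.

The slices form a Markov chain. Writing $\pi$ for its initial distribution and $M$ for its row-stochastic transition matrix, we have

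$$\Pr[\mathbf V^s=v,\ \mathbf V^{s+k}=v']=(\pi M^s)(v)\,M^k(v,v').\tag{1}$$

**Moral graphs and ladders.** The *family* of a node consists of the node and its parents. The *moral graph* of a BN is the undirected graph obtained by making each family a clique. The moral graphs of a DBN are those of its unfoldings to slices $0,\dots,t$, for $t\in\mathbb N$. A *ladder* is a $2\times m$ grid. A *minor* of a graph is obtained by deleting vertices and edges and contracting edges.

**Linear recurrence sequences.** An LRS satisfies a relation $u_{n+d}=a_{d-1}u_{n+d-1}+\dots+a_0u_n$, where we allow $a_0=0$. It is *simple* if the relation can be chosen without repeated characteristic roots. Rational LRS are effectively closed under sums, products and convolutions. For an integer LRS we write $\mathrm{Val}(u)=\{u_n:n\ge0\}\cap\mathbb N$.

By the Skolem–Mahler–Lech theorem, the zero set of a complex LRS is ultimately periodic. We also use the following case of a theorem of Laurent (1984).

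**Theorem 2.1.** *Let $c_i\in\mathbb C$ and $\alpha_i,\beta_i\in\mathbb C\setminus\{0\}$ for $1\le i\le r$. The solutions $(s,k)\in\mathbb Z^2$ of $\sum_i c_i\alpha_i^s\beta_i^k=0$ form a finite union of cosets of subgroups of $\mathbb Z^2$.*

**Logic.** An infinite word over a set of propositions is the same thing as an expansion of $(\mathbb N,<)$ by unary predicates. Every first-order sentence about such words can be effectively translated into an equivalent LTL formula (Kamp 1968; Gabbay et al. 1980), and hence into an NBA. The MSO theory of $(\mathbb N,<)$ is decidable (Büchi 1962).

**Tilings.** A *tiling instance* consists of a finite set $\Sigma$, relations $\mathrm{Hor},\mathrm{Ver}\subseteq\Sigma^2$, and four border sets contained in $\Sigma$. A *solution* is a non-empty finite rectangular array over $\Sigma$. Horizontal neighbours must satisfy $\mathrm{Hor}$, vertical neighbours must satisfy $\mathrm{Ver}$, and the entries on each of the four sides must belong to the corresponding border set. It is undecidable whether a solution exists (see Giammarresi and Restivo 1997; van Emde Boas 1997).

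## 3 Specification Formalisms with Time Shifts

Let $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf V$ be pairwise disjoint. We consider three kinds of stochastic propositions.

- $(\mathbf X^{+i}\perp\mathbf Y^{+j}\mid\mathbf Z^{+k})$, with fixed $i,j,k\in\mathbb N$, holds at time $t$ if $(\mathbf X^{t+i}\perp\mathbf Y^{t+j}\mid\mathbf Z^{t+k})$.
- $(\mathbf X^{+*}\perp\mathbf Y\mid\mathbf Z)$ holds at time $t$ if $(\mathbf X^{s}\perp\mathbf Y^t\mid\mathbf Z^t)$ for some $s\ge t$.
- $(\mathbf X^{-*}\perp\mathbf Y\mid\mathbf Z)$ holds at time $t$ if $(\mathbf X^{s}\perp\mathbf Y^t\mid\mathbf Z^t)$ for some $s\le t$.

The structural propositions are defined in the same way with d-separation. The *model-checking problem of a fixed DBN* takes an LTL formula or an NBA and asks whether the trace of that DBN satisfies it. The specification languages are unchanged. In particular, a specification has no access to the witness $s$.

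Consider a CI statement about slices $s$ and $s+k$. By (1), its defect is a finite sum

$$\Delta(s,k)=\sum_i a_i(s)\,b_i(k),\tag{2}$$

where $a_i(s)$ is a polynomial in the entries of $M^s$ and $b_i(k)$ is a polynomial in the entries of $M^k$. All $a_i$ and $b_i$ are LRS. We first record that the variants closest to our problem are well behaved.

**Proposition 3.1.**

*(a) Structural LTL and NBA model checking with fixed and wildcard shifts is decidable.*

*(b) Suppose the CPDs are rational. The times at which a stochastic proposition with fixed shifts holds form the zero set of a computable rational LRS. The same is true for wildcard propositions if "for some $s$" is replaced by "for all $s$".*

*Proof.* (a) Represent a set of nodes by $|\mathbf V|$ subsets of $\mathbb N$. Edges and reachability in the unfolding are then MSO-definable in $(\mathbb N,<)$. So is d-separation, since it amounts to separation in the moral graph of the ancestors of the nodes involved. Acceptance of the trace is therefore an MSO sentence.

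(b) With fixed shifts, the defect is a polynomial in the entries of $\pi M^t$. For the future wildcard, compute a common recurrence for the $b_i$, say of order $d$. As $\Delta\ge0$, we have $\Delta(t,k)=0$ for all $k$ if and only if $\sum_{k<d}\Delta(t,k)=0$. For the past wildcard, use $\sum_{s=0}^t\Delta(s,t-s)$, which is a sum of convolutions. ∎

An algorithm that computes zero sets of LRS therefore decides model checking for the propositions in (b).

## 4 Stochastic Conditional Independence with Wildcard Shifts

This section proves the following.

**Main result 4.1.** *There is a DBN with seven binary variables, a restricted template and rational CPD entries in $[0.49,0.51]$ whose LTL and NBA model-checking problems over the single proposition $(X^{+*}\perp Y)$ are undecidable. There is also such a DBN for $(X^{-*}\perp Y)$.*

The construction starts from the sequence

$$u_n=\operatorname{Im}\big((6+8i)^n\big)=10^n\sin(n\theta),\qquad \theta=\arg(3+4i),$$

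which satisfies $u_{n+2}=12u_{n+1}-100u_n$. The only roots of unity in $\mathbb Q(i)$ are $\pm1,\pm i$, so $\theta/\pi$ is irrational. For $n\ge1$, the term $u_n$ is thus a non-zero multiple of $2^n$, and

$$2^n\le|u_n|\le10^n.\tag{3}$$

Think of $u_n$ as placing a mark at position $|u_n|$, labelled with its sign. When $\sin(n\theta)$ is tiny, this mark lands many decades below $10^n$. We shall show that such marks draw any desired finite pattern, up to a few stray marks. The marks of $10u_n$ repeat each decade in the following one. A formula can therefore compare consecutive decades and check that they are consecutive rows of a tiling.

### 4.1 Patterns in a recurrence sequence

In the next lemma, $N$ gives the positions of the stray marks. It is fixed before the pattern is chosen.

**Lemma 4.2.** *Let $h\ge1$ be an integer and $W=[1,10^h]$. There is a finite set $N\subset(1,10^h)$ with the following property. Let $I_1,\dots,I_r$ and $J_y\ni y$, for $y\in N$, be pairwise disjoint non-empty open intervals contained in $W$, and let $\sigma_1,\dots,\sigma_r\in\{\pm1\}$. Then there is $n\ge1$ such that the indices $m$ with $|u_m|/10^n\in W$ consist of exactly*

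- *one index for each $\ell\le r$, with $\sigma_\ell u_m/10^n\in I_\ell$, and*
- *one index for each $y\in N$, with $|u_m|/10^n\in J_y$.*

*Proof.* On the circle $\mathbb R/2\pi\mathbb Z$, define

$$f_j(x)=10^j\sin(x+j\theta),\qquad D_j=\{x:|f_j(x)|\le10^h\}.$$

Then $u_{n+j}/10^n=f_j(n\theta)$. By (3), indices $m<n$ play no role, so we only consider $j\ge0$.

For $j>h$, the set $D_j$ consists of two closed arcs centred at $-j\theta$ and $\pi-j\theta$. Their total length is at most $2\pi\cdot10^{h-j}$, and $f_j$ maps each of them homeomorphically onto $[-10^h,10^h]$.

Call a pair $(K,L)$ a *stage* if $K$ is an open arc, $L>h$ is an integer, and

$$G(K,L)=K\setminus\bigcup_{j>L}D_j$$

has positive measure. We build nested stages, adding one mark at a time.

*The first stage.* Let $L_0=h+1$. The complement $G_0$ of $\bigcup_{j>L_0}D_j$ has positive measure. For almost every $x_0\in G_0$, each neighbourhood of $x_0$ meets $G_0$ in positive measure. Choose such an $x_0$ for which $|f_0(x_0)|,\dots,|f_{L_0}(x_0)|$ are pairwise distinct and different from $1$ and $10^h$. These conditions exclude only finitely many points. Let $N$ consist of those of these values that lie in $W$.

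Now let the intervals and signs be given. By continuity, there is an open arc $K_0\ni x_0$ such that the following holds for all $x\in K_0$ and $j\le L_0$: if $|f_j(x_0)|=y\in N$ then $|f_j(x)|\in J_y$, and otherwise $|f_j(x)|\notin W$. The pair $(K_0,L_0)$ is a stage.

*Adding a mark.* Let $(K,L)$ be a stage, $I\subset W$ a non-empty open interval and $\sigma$ a sign. We find a stage $(K',L')$ with $K'\subseteq K$ and $L'>L$ such that

$$\sigma f_{L'}(K')\subseteq I,\qquad K'\cap D_j=\emptyset\quad\text{for }L<j<L'.\tag{4}$$

Choose $g$ with $2\pi\sum_{d>g}10^{h-d}<|I|$. If $D_j$ meets $D_{j+d}$, where $d\ge1$, then $0<|\sin(d\theta)|\le2\cdot10^{h-j}$. Hence there is $j_0$ such that $D_j\cap D_{j+d}=\emptyset$ whenever $j\ge j_0$ and $1\le d\le g$.

Since $G(K,L)$ is infinite, two of its points bound a subarc $K^*\subset K$ that is shorter than the arcs of every $D_j$ with $h<j<j_0$. The points $-j\theta$ with $j>L$ are dense, so there is a least $L'>L$ for which $D_{L'}$ meets $K^*$. The endpoints of $K^*$ lie outside $D_{L'}$. Thus $K^*$ contains a whole arc of $D_{L'}$, which forces $L'\ge j_0$.

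Let $K'$ be the part of that arc on which $\sigma f_{L'}\in I$. Then (4) holds by the minimality of $L'$. The derivative of $f_{L'}$ is bounded by $10^{L'}$, so $K'$ has length at least $|I|\,10^{-L'}$. It avoids $D_{L'+1},\dots,D_{L'+g}$, and all later sets $D_j$ have total length less than $|I|\,10^{-L'}$. So $(K',L')$ is a stage.

Apply this step to $(I_1,\sigma_1),\dots,(I_r,\sigma_r)$ in turn, and let $(K,L)$ be the last stage. Whenever $n\theta\in K$, the indices $n+j$ with $0\le j\le L$ produce exactly the required marks.

*Excluding further marks.* Let $2\pi\gamma>0$ be the measure of $G(K,L)$, and let $L^*>L$. The set $K\setminus\bigcup_{L<j\le L^*}D_j$ is a finite union of arcs of total length at least $2\pi\gamma$. By Weyl's equidistribution theorem, the $n$ for which $n\theta$ lies in this set have density at least $\gamma$.

Such an $n$ is as required unless it is *spoiled*, meaning that $10^n\le|u_m|\le10^{n+h}$ for some $m>n+L^*$. If $m$ spoils some $n\le T$, then $m\le4(T+h)$ by (3), and $|\sin(m\theta)|\le10^{h-L^*}$. By equidistribution, the indices satisfying the last inequality have density at most $10^{h-L^*}$. Each $m$ spoils at most $h+1$ values of $n$. The spoiled $n$ therefore have upper density at most

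$$4(h+1)\,10^{h-L^*}.$$

For large $L^*$ this is less than $\gamma$, so a suitable $n\ge1$ exists. ∎

### 4.2 Tilings through value sets

Define five integer LRS by

$$v^{(1)}_n=u_{n+1},\quad v^{(2)}_n=-u_{n+1},\quad v^{(3)}_n=10u_{n+1},\quad v^{(4)}_n=-10u_{n+1},\quad v^{(5)}_n=10^{n+1},$$

and let $S_i=\mathrm{Val}(v^{(i)})$. By (3), $|v^{(i)}_n|\ge2^{n+1}$.

**Theorem 4.3.** *The first-order theory of $(\mathbb N,<,S_1,\dots,S_5)$ is undecidable, even when all quantifiers range over $S_1\cup\dots\cup S_5$.*

*Proof.* Take a tiling instance and name its tiles so that $\Sigma=\{2,\dots,|\Sigma|+1\}$.

*Events and rows.* Call the elements of $S_1\cup S_2$ *marks*. A mark is *negative* if it lies in $S_2$, and *positive* otherwise. Read the marks in increasing order. For $a\in\Sigma$, a *new event of type $a$* is the first mark of a maximal run of exactly $a$ positive marks. Define *old events* in the same way from $(S_3,S_4)$. Both notions are first-order definable, because $\Sigma$ is finite. Since $S_3=10S_1$ and $S_4=10S_2$,

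$$\text{the old events of type }a\text{ are exactly the numbers }10p\text{ with }p\text{ a new event of type }a.\tag{5}$$

A *row* is an interval $[10^k,10^{k+1})$ between consecutive elements of $S_5$.

*The sentence.* Let $\varphi$ state that there are $p<q$ in $S_5$ such that the rows contained in $[p,q)$ satisfy three conditions.

1. Every row contains a new event. Within a row, the types of consecutive new events satisfy $\mathrm{Hor}$. The first type belongs to the left border set and the last to the right border set.
2. The types of the new events in the first row belong to the bottom border set. Those in the last row belong to the top border set.
3. In every row but the first, old and new events occupy distinct positions and alternate, beginning with an old event and ending with a new one. The type of each old event and the type of the next new event satisfy $\mathrm{Ver}$.

These conditions concern only first, last and consecutive events of rows. So $\varphi$ is first-order, and it needs to quantify only over $S_1\cup\dots\cup S_5$.

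*From the sentence to a tiling.* Suppose $\varphi$ holds, and write down the types of the new events of each row in $[p,q)$. By (5), the old events of a row spell the word written for the preceding row. Condition 3 thus says that consecutive words have equal length and satisfy $\mathrm{Ver}$ position by position. By conditions 1 and 2, the words form a solution.

*From a tiling to the sentence.* Suppose $(a_{i,k})$ is a solution, with columns $1\le i\le c$ and rows $0\le k<h$. Take $N$ from Lem. 4.2. Choose disjoint non-degenerate closed intervals in $(1,10)$, ordered as

$$E_{1,0}<\dots<E_{1,h-1}<E_{2,0}<\dots<E_{2,h-1}<\dots<E_{c,h-1},$$

such that each $10^kE_{i,k}$ avoids $N$.

Inside $10^kE_{i,k}$, place $a_{i,k}+2$ disjoint open intervals with signs $-,+,\dots,+,-$ from left to right. Around each $y\in N$, place three disjoint open intervals: $J_y$ in the middle and an interval of sign $-$ on either side. Choose each triple within a small neighbourhood of $y$, so that these neighbourhoods lie in $W$, are pairwise disjoint, and avoid all $10^kE_{i,k}$.

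Let $n$ be given by Lem. 4.2. The marks in $[10^n,10^{n+h}]$ form a concatenation of blocks

$$-\,\underbrace{+\cdots+}_{a_{i,k}}\,-\qquad\text{and}\qquad-\,\pm\,-.$$

Blocks of the second kind contain no event, because all types are at least $2$. So the new events in this range are exactly one of type $a_{i,k}$ in each interval $10^{n+k}E_{i,k}$.

For $1\le k<h$, (5) shows that the old events of the row starting at $10^{n+k}$ are exactly one of type $a_{i,k-1}$ in each $10^{n+k}E_{i,k-1}$. As $E_{i,k-1}<E_{i,k}<E_{i+1,k-1}$, old and new events alternate as required. Hence $\varphi$ holds with $p=10^n$ and $q=10^{n+h}$. ∎

The five predicates can be merged into one. For $n\ge0$ and $1\le i\le5$, put

$$w_{10n+2i-2}=11\,v^{(i)}_n,\qquad w_{10n+2i-1}=11\,v^{(i)}_n+i.$$

If $w_k\ge0$ and $n=\lfloor k/10\rfloor$, then $w_k\ge11\cdot2^{n+1}$. Therefore

$$w_k\ge0\quad\Longrightarrow\quad w_k>\max\{k,\,2^{k/10}\}.\tag{6}$$

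**Theorem 4.4.** *The sequence $w$ is a simple integer LRS of order at most $40$, and the first-order theory of $(\mathbb N,<,\mathrm{Val}(w))$ is undecidable.*

*Proof.* Each of the ten interleaved sequences satisfies the recurrence with characteristic polynomial

$$p(x)=(x^2-12x+100)(x-10)(x-1).$$

So $w$ satisfies the recurrence given by $p(x^{10})$, which has $40$ distinct roots.

The set $\mathrm{Val}(w)$ consists of the numbers $11m$ and $11m+i$ with $m\in S_i$. Call $x\in\mathrm{Val}(w)$ a *base point* if none of $x-1,\dots,x-5$ is in $\mathrm{Val}(w)$. The base points are exactly the numbers $11m$ with $m\in S_1\cup\dots\cup S_5$.

Given a sentence as in Thm. 4.3, let its quantifiers range over base points and replace $S_i(x)$ by $x+i\in\mathrm{Val}(w)$. This preserves truth, and adding a constant is definable from $<$. ∎

### 4.3 From sequences to DBNs

**Lemma 4.5.** *Let $d\le63$, $A,B\in\mathbb Q^{d\times d}$ and $e,b\in\mathbb Q^d$ with $e\ne0$. There are a rational $\varepsilon>0$ and a DBN over $U,Z_1,\dots,Z_6$, with a restricted template and rational CPD entries in $[0.49,0.51]$, such that for all $s,k\ge0$,*

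$$\operatorname{Cov}(U^s,Z_1^{s+k})=\varepsilon^{s+k+1}\,e^\top A^kB^sb.$$

*Proof.* After padding with zeros and changing basis, we may assume that $d=63$ and that $e$ is the first unit vector. For $z\in\{\pm1\}^6$, let $\chi(z)$ list the $63$ products $\prod_{i\in S}z_i$ with $S\ne\emptyset$, starting with $z_1$. Under the uniform distribution, $\chi$ has mean zero and $\chi\chi^\top$ has the identity as its mean. Define

$$\begin{aligned}
\pi(y,z)&=2^{-7}\big(1+\varepsilon\,y\,\chi(z)^\top b\big),\\
M\big((y,z),(y',z')\big)&=2^{-7}\big(1+\varepsilon\,\chi(z')^\top(A+yy'B)\,\chi(z)\big),
\end{aligned}$$

where $y,y'$ are values of $U$. The vector $\pi$ and each row of $M$ sum to $1$. Choose $\varepsilon$ so small that all entries lie between $0.98\cdot2^{-7}$ and $1.02\cdot2^{-7}$.

Factor these distributions by the chain rule in the order $U,Z_1,\dots,Z_6$. Every slice then carries the same complete acyclic graph, so the template is restricted. All CPD entries are rational and lie in $[0.49,0.51]$.

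Write $\chi^t=\chi(Z_1^t,\dots,Z_6^t)$. Summing against $\pi$ and $M$ gives $\mathbb E[U^t]=0$ for all $t$, $\mathbb E[U^0\chi^0]=\varepsilon b$, and

$$\mathbb E[\chi^{t+1}\mid\mathbf V^t]=\varepsilon A\chi^t,\qquad \mathbb E[U^{t+1}\chi^{t+1}\mid\mathbf V^t]=\varepsilon B\,U^t\chi^t.$$

By the Markov property,

$$\mathbb E[U^s\chi^{s+k}]=(\varepsilon A)^k\,\mathbb E[U^s\chi^s]=(\varepsilon A)^k(\varepsilon B)^s\,\varepsilon b.$$

The first coordinate of this vector is the required covariance. ∎

*Proof of Main result 4.1.* Write vectors in $\mathbb Q^{42}$ as $(x,\tau,\eta)$ with $x\in\mathbb Q^{40}$. Let $C$ apply to $x$ the companion matrix of the order-$40$ recurrence for $w$, leaving $\tau$ and $\eta$ unchanged. Let $T$ replace $\tau$ by $\tau+\eta$. These matrices commute. Put $b=(w_0,\dots,w_{39},0,1)$ and $e^\top(x,\tau,\eta)=x_1-\tau$. Then

$$e^\top C^iT^jb=w_i-j.$$

For the future wildcard, apply Lem. 4.5 with $A=C$ and $B=T$, and set $Y=U$ and $X=Z_1$. Then $X^{t+k}\perp Y^t$ if and only if $w_k=t$.

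For the past wildcard, take $A=T$ and $B=CT$, and set $X=U$ and $Y=Z_1$. For $s\le t$, we get $X^s\perp Y^t$ if and only if $w_s=t$. By (6), the equation $w_s=t$ already implies $s\le t$.

In both cases the proposition holds exactly at the times in $\mathrm{Val}(w)$. The result follows from Thm. 4.4 and the translations of first-order sentences into LTL formulas and NBAs. ∎

## 5 Restrictions on the Graphical Structure

The DBNs of Sec. 4 have complete templates. We now determine which sparse structures still permit undecidability.

**Main result 5.1.** *For a minor-closed class $\mathcal G$ of finite graphs, the following are equivalent.*

1. *$\mathcal G$ contains all ladders.*
2. *Some fixed binary DBN with rational CPDs and with all moral graphs in $\mathcal G$ has an undecidable LTL model-checking problem over stochastic propositions with past and future wildcards.*
3. *Some binary DBN with all moral graphs in $\mathcal G$ has a stochastic wildcard proposition whose trace is not ultimately periodic.*

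A DBN has finitely many wildcard propositions, and LTL model checking of a fixed ultimately periodic word is decidable. So (2) implies (3). We prove the other two implications in turn.

### 5.1 Ladders suffice

A *circuit* acts on two wires, each holding a binary variable. If the wires hold $a$ and $b$, a *gate* on the first wire replaces $a$ by a new variable $a'$ with parents $a,b$ and

$$\mathbb E[a'\mid a,b]=a(\alpha+\beta b),\qquad \alpha,\beta\in\mathbb Q,\quad|\alpha|+|\beta|\le1.$$

Gates on the second wire are symmetric. In conditional expectation, a gate acts linearly on $\psi(a,b)=(a,b,ab)^\top$. It applies $\left(\begin{smallmatrix}\alpha&\beta\\\beta&\alpha\end{smallmatrix}\right)$ to coordinates $1,3$ or to coordinates $2,3$, and fixes the remaining coordinate. The matrix of a circuit is the product of the matrices of its gates.

**Lemma 5.2.** *Every rational $3\times3$ matrix has a positive multiple that is the matrix of a circuit.*

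*Proof.* The set $\Gamma$ of rational matrices with this property is closed under products. Gates with $(\alpha,\beta)=(0,1)$ generate all permutation matrices. Together with the gates with $\beta=0$, they put all diagonal matrices in $\Gamma$. Rescaling by diagonal matrices then removes the constraint $|\alpha|+|\beta|\le1$. On two coordinates, we have

$$\begin{pmatrix}2&1\\1&2\end{pmatrix}\begin{pmatrix}4&0\\0&1\end{pmatrix}\begin{pmatrix}1&-2\\-2&1\end{pmatrix}=\begin{pmatrix}6&-15\\0&-6\end{pmatrix}.$$

Multiplying this on both sides by diagonal and permutation matrices gives every elementary matrix. By Gaussian elimination, $\Gamma$ contains all rational matrices. ∎

*Proof that (1) implies (2).* Let $a,b$ be independent fair coins in slice $0$. Let $g,g'$ be rational sequences satisfying a common recurrence of order $3$ with rational companion matrix $A$. Let $B$ have the columns $(g_0,g_1,g_2)^\top$, $(g'_0,g'_1,g'_2)^\top$ and $0$.

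We attach an *arm* to $(a,b)$ as follows. In slice $0$, run a circuit for $B$ on $(a,b)$. In each later slice, run a circuit for $A$ on the two outputs of the preceding slice. Identity gates ensure that both circuits renew both wires, and we give their outputs the same two variable names. Variables not used in a slice are isolated fair coins. The first output $O$ then satisfies

$$\mathbb E[O^t\mid a,b]=\kappa c^t\,(g_t\,a+g'_t\,b)$$

for constants $\kappa,c>0$.

For each $i\le5$, take a separate pair $(a,b)$ and attach two arms to it. The first has $(g_t,g'_t)=(v^{(i)}_t,1)$ and output $X_i$. The second has $(g_t,g'_t)=(1,-t)$ and output $Y_i$. Each pair of sequences satisfies a common recurrence of order $3$, since $v^{(i)}$ has order at most $2$.

The two arms are independent given $(a,b)$, and their outputs have mean zero. So $\operatorname{Cov}(X_i^s,Y_i^t)$ is a positive multiple of $v^{(i)}_s-t$. As $|v_s^{(i)}|>s$, the proposition $(X_i^{-*}\perp Y_i)$ holds exactly at the times in $S_i$. Undecidability follows from Thm. 4.3.

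It remains to check the moral graphs. Consider a finite unfolding of one pair of arms. Write the successive contents of the two wires as the columns of a ladder, with $(a,b)$ in the middle and one arm extending in each direction. Contract each horizontal edge whose ends hold the same node. The three nodes in the family of a gate are now pairwise adjacent, so this part of the moral graph is a minor of a ladder. Five such parts and finitely many isolated nodes form a minor of a longer ladder. ∎

### 5.2 Ladders are necessary

Call a square matrix *tame* if all its Jordan blocks with non-zero eigenvalue have size one. The next two lemmas show that (3) implies (1). They allow arbitrary real CPDs.

**Lemma 5.3.** *If the transition matrix $M$ is tame, every stochastic wildcard proposition has an ultimately periodic trace.*

*Proof.* Let $d$ be the size of $M$. For $j\ge d$, the entries of $M^j$ are fixed linear combinations of the $j$-th powers of the non-zero eigenvalues. For $s,k\ge d$, the defect (2) therefore has the form in Thm. 2.1.

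The remaining pairs $(s,k)$ lie on finitely many horizontal and vertical lines. On each of them, the Skolem–Mahler–Lech theorem applies. Hence $\{(s,k)\in\mathbb N^2:\Delta(s,k)=0\}$ is definable in Presburger arithmetic. So are its images under $(s,k)\mapsto s$ and $(s,k)\mapsto s+k$, which give the traces of the future and past wildcards. Presburger-definable subsets of $\mathbb N$ are ultimately periodic. ∎

**Lemma 5.4.** *If some ladder is a minor of no moral graph of a binary DBN, then its transition matrix $M$ is tame.*

*Proof.* Repeat the step template over all slices $t\in\mathbb Z$, and let $G$ be the resulting moral graph. Every finite subgraph of $G$ is a translate of a subgraph of a moral graph of the DBN. So $G$ excludes the same ladder.

Edges of $G$ join equal or adjacent slices. A connected component containing two copies of one variable is invariant under a non-zero time shift, and therefore meets every slice. There are at most $|\mathbf V|$ such infinite components. Every other component has at most $|\mathbf V|$ nodes.

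*A cut vertex.* Let $C$ be an infinite component, and let $C_i$ be its part in slice $i$. Suppose that for all $i<j$ there are two disjoint paths from $C_i$ to $C_j$.

Choose a finite connected subgraph $F\subset C$ containing $C_0$. For any $m$, take $m^2$ disjoint translates of $F$ in $C$, and two disjoint paths from a slice before all of them to a slice after all of them. Each translate meets both paths. It therefore contains a rung, that is, a path joining the two whose interior avoids both.

By the Erdős–Szekeres theorem, $m$ of the rungs meet the two paths in the same order or in opposite orders. In either case they give a $2\times m$ grid minor. For large $m$ this is a contradiction.

By Menger's theorem, a single node $c$ thus meets all paths from some $C_i$ to some $C_j$. We obtain a partition

$$C=C^-\sqcup\{c\}\sqcup C^+$$

with no edge between $C^-$ and $C^+$, where all sufficiently early nodes lie in $C^-$ and all sufficiently late nodes lie in $C^+$. After translating the partition, $C^-$ contains the nodes of $C$ in slices $\le0$. Choose $q\ge|\mathbf V|$ such that, for every infinite component, the shift by $q$ preserves $C$ and $C^+$ contains the nodes of $C$ in slices $\ge q$.

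*Factoring the transition probabilities.* Let $t=(j+1)q$ with $j\ge0$. The entry $M^t(v,v')$ is the product of the CPDs of slices $1,\dots,t$, summed over the values in slices $1,\dots,t-1$. Each family is a clique of $G$, so this expression factors over the components.

A finite component that misses slice $t$ contributes $1$. A finite component that meets slice $t$ misses slice $0$, and these components together contribute a factor that does not depend on $j$.

In an infinite component, let $c_0,\dots,c_j$ be the translates of $c$ by $0,q,\dots,jq$. They cut $C$ into a first piece containing $C_0$, then $j$ middle pieces that are translates of one another, and a last piece containing $C_t$. Consecutive pieces share only their cut vertex. Each family lies within a piece, and we assign its CPD to the first piece that contains it. Up to translation, the last piece truncated at slice $t$ does not depend on $j$. Summing inside each piece shows that the factor of $C$ is

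$$\alpha(v)^\top Q^j\,\beta(v'),\tag{7}$$

where $\alpha$, $Q$ and $\beta$ do not depend on $j$. The matrix $Q$ is $2\times2$, because $c$ is binary.

*No Jordan blocks.* If $Q$ has distinct eigenvalues, (7) is a linear combination of their $j$-th powers. Otherwise $Q$ has one eigenvalue $\mu$, and for $j\ge2$ the expression (7) has the form $(x+yj)\mu^j$. For fixed $v$, the factors (7) form a probability distribution on the values of $C_t$. They sum to $1$, which forces $\mu=1$. They are bounded, which forces $y=0$.

For $j\ge2$, every entry of $(M^q)^{j+1}$ is therefore a linear combination of exponentials in $j$ with constant coefficients. So $M^q$ is tame. A positive power of a non-trivial Jordan block with non-zero eigenvalue is not diagonalizable, so $M$ is tame as well. ∎

This completes the proof of Main result 5.1.

## 6 Discussion: The Source of Undecidability

Evaluating a future wildcard at one time is in general an instance of the Skolem problem. Our undecidability does not come from this. By (6), any shift witnessing $(X^{+*}\perp Y)$ at time $t$ in Main result 4.1 is less than $10\log_2t$. Each letter of the trace is thus computable in time polynomial in $\log t$. Fixed shifts give ultimately periodic traces, while a logarithmically growing range of shifts already gives an undecidable one.

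Two limitations should be noted. First, the results concern exact independence, and by Lem. 5.3 they require a non-trivial Jordan block in the transition matrix. We make no claim about approximate independence.

Second, Main result 5.1 is about fixed DBNs. We use Thm. 2.1 without effective bounds, so we do not obtain one algorithm that takes an arbitrary ladder-free DBN as input. We leave open whether such an algorithm exists.

## 7 Conclusion

We have shown that stochastic CI model checking cannot be extended from bounded time shifts to existentially quantified ones. It fails for one fixed, nearly uniform, restricted DBN and one proposition, although the structural problem stays decidable. For binary DBNs and minor-closed classes of moral graphs, ladders are exactly what permits an undecidable trace. Independently of DBNs, Thm. 4.4 shows that the decidability results for $(\mathbb N,<)$ with an LRS predicate cannot extend to all simple integer LRS, even for first-order logic.
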